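\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\DeclareMathOperator{\im}{im}
\title{The Plus-One Rule: Gene Regulatory Network Identification by One Extra Time Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-cell experiments provide population snapshots at a few time points, from which a gene regulatory network (GRN) has to be determined. In the simplest linear model, three covariance matrices leave finitely many candidates, and the QWENDY method separates them, up to sign, with a fourth. We prove that this is a general law. Consider any analytic model whose population state evolves linearly and is measured linearly, possibly with hidden variables. Once an additional evenly spaced time point fails to raise the Jacobian rank, the data up to that time point determine all later snapshots, for almost every parameter and initial state. Thus a rank computation gives the number of time points needed for global identification, to within one. We apply this rule to models with $\kappa$ unlabeled cell types and $\ell$ molecular stages per gene, where only one stage is measured and all rates are unknown. With arbitrary additive noise and many genes, means and covariances at $\kappa(\ell^2+2)+2$ time points determine every GRN in the absence of aliasing, while $\kappa(\ell^2+2)$ time points do not. For arbitrary nonlinear networks of $n$ on-off genes, $n+3$ distributions suffice and $n+1$ do not.
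\end{abstract}

\section{Introduction}
A gene regulatory network (GRN) on $n$ genes is described by a matrix $A$, whose entry $A_{ba}$ is the effect of gene $b$ on gene $a$. Single-cell sequencing destroys the cells that it reads. A time course therefore consists of separate population snapshots, and each time point costs a new sample. The first design question is how many time points are needed.

For a basic linear model, the covariance matrices satisfy $K_{k+1}=B^\T K_kB$, where $B$ encodes the GRN. Two matrices, as used by WENDY \cite{wendy}, leave a continuum of solutions. Wang and Tian \cite{qwendy} showed that three leave $2^n$ solutions and four leave only $\pm B$. Their method, QWENDY, rests on matrix decompositions that are special to this equation. They point out that such models omit proteins and the on-off switching of genes, and that QWENDY cannot separate autoregulation from degradation.

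For a richer model, it is easy to test whether some time points determine the parameters \emph{locally}, by computing the rank of a Jacobian matrix. However, local uniqueness allows exponentially many distant solutions, and the Jacobian appears to say nothing about how many more time points will remove them.

In this paper, we prove that one more time point is enough (Theorem~\ref{thm1}). For almost every true system, it removes every false solution that an infinite continuation of the time course could remove. We call this the plus-one rule. It holds for every analytic family of linear population dynamics with a linear readout. This class contains models with closed moment equations, and all finite-state Markov models, however nonlinear the regulation is. The false solution may even come from a different model, provided that its rank is no larger. The extra time point cannot be omitted in general, and the rule fails for nonlinear readouts.

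We then use the rule to treat the features missing from QWENDY. Theorem~\ref{thm2} allows hidden proteins, further hidden stages, unlabeled cell types and unknown noise. The number of time points does not grow with the number of genes. For example, with one cell type and hidden proteins, eight mRNA snapshots determine the GRN, including autoregulation. Theorem~\ref{thm3} treats on-off genes with arbitrary switching rates. Both theorems have lower bounds that match to within one time point.

Section~\ref{sec2} reviews earlier work. Section~\ref{sec3} states the rule and proves it. Section~\ref{sec4} applies it to gene expression models. Sections~\ref{sec5} and~\ref{sec6} give conclusions and remaining questions.

\section{Literature review}
\label{sec2}
Some results concern specific snapshot models. Besides QWENDY, the closest is that of Aalto, Lamoline and Gon\c{c}alves \cite{aalto}: means and covariances at three time points suffice for a discrete-time linear system whose whole state is measured. Guan et al.\ \cite{guan} and Yu and Li \cite{yu} identify linear and nonlinear stochastic differential equations, respectively, from full marginal distributions observed continuously in time.

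Other results hold for general models, but count measurements by the number of unknowns. Sontag \cite{sontag} showed that $2p+1$ generic experiments suffice for an analytic model with $p$ parameters. Gesmundo, Grosdos and Uschmajew \cite{ggu} showed that $p+1$ generic linear measurements from an irreducible nondegenerate family identify a point on a $p$-dimensional variety. There the last measurement is chosen independently of the others, which is not true of the next point on a time grid. For a linear system with $d$ state variables, the Cayley--Hamilton theorem shows that $2d$ consecutive samples determine the rest. For covariance dynamics, $p$ and $d$ are both of order $n^2$, so these bounds are far from practical.

The closest analogue of our rule is due to Hong, Ovchinnikov, Pogudin and Yap \cite{hong}. For rational differential equations, they give a rank criterion for truncating the Taylor series of the output without losing global identifiability. Their data are derivatives at one instant. Differentiating an algebraic relation gives an equation that is linear in the next derivative, but shifting it in time does not. Indeed, Section~\ref{sec33} shows that the corresponding statement for time points is false for general polynomial models.

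Our proof combines two known ideas. The first is that two preimages of a generic data point give the same tangent space. It was used by Connelly \cite{connelly} for global rigidity and by Chiantini and Ottaviani \cite{co} for tensor decompositions. The second is the invariant subspace argument from the theory of linear observability \cite{kailath}. To our knowledge, the rule obtained by combining them is new.

\section{Methods}
\label{sec3}
\subsection{Setup}
\label{sec31}
Vectors are rows unless stated otherwise. A \emph{linear snapshot model} has a parameter $\theta$ in a connected open set $\Theta\subset\R^p$, an unknown initial population state $\z\in\R^d$, and snapshots
\begin{equation}
\y(t;\theta,\z)=\z\,\Phi_\theta(t)H_\theta .
\label{model}
\end{equation}
Time ranges over $\{0,1,2,\ldots\}$ or $[0,\infty)$. The entries of the matrices $\Phi_\theta(t)$ and $H_\theta$ are real analytic in $\theta$, and
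\[\Phi_\theta(0)=I,\qquad \Phi_\theta(t+t')=\Phi_\theta(t)\Phi_\theta(t').\]
We do not assume that the state is observable or that $\theta$ is identifiable.

Linearity in Eq.~\ref{model} refers to the population, not to a single cell. In a finite-state Markov model, $\z$ is the initial distribution. In a model with closed moment equations, $\z$ lists the raw moments, including the total mass. In the model of QWENDY, $\z=K_0$ and $\theta=B$.

For a finite set $S$ of time points, write $\omega=(\theta,\z)$ and define
\[g_S(\omega)=\bigl(\y(t;\omega)\bigr)_{t\in S},\qquad \rho(S)=\max_\omega\,\operatorname{rank}\dd g_S(\omega).\]
An analytic map on a connected open set attains its maximal rank, called its generic rank, outside a closed null set. The constant rank theorem then gives the following fact.

\medskip
\noindent\textbf{(R)} If the generic rank of an analytic map $(g,\psi)$ exceeds that of $g$, then almost every point lies on a curve along which $g$ is constant and $\psi$ is not.
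\medskip

In applications, the total mass of $\z$ equals $1$. We let it vary and include it in the snapshot. All properties considered below are invariant under multiplying $\z$ by a positive constant. Thus, by Fubini's theorem, a statement for almost every $(\theta,\z)$ also holds for almost every $(\theta,\z)$ of mass $1$. Positivity conditions only restrict us to an open subset.

\subsection{Algorithm details}
Fix a time step $\sigma>0$, and write $\rho_T=\rho(\{0,\sigma,\ldots,(T-1)\sigma\})$. The plus-one rule is the following procedure.

\noindent\textbf{Step} (1): Draw one point $\omega$ from a probability density on $\Theta\times\R^d$.

\noindent\textbf{Step} (2): For $T=1,2,\ldots$, calculate the Jacobian rank of the first $T$ snapshots at $\omega$. With probability $1$, it equals $\rho_T$.

\noindent\textbf{Step} (3): Let $T_0$ be the first $T$ with $\rho_T=\rho_{T+1}$, which exists because $\rho_T\le p+d$. Measure at $T_0+1$ time points.

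This procedure looks only at derivatives at one point. The next lemma relates such derivatives to distant solutions. It is an analytic form of the tangent space principle of \cite{connelly,co}.

\begin{lemma}
\label{lem1}
Let $g:\Omega\to\R^N$ and $g':\Omega'\to\R^N$ be analytic maps on open subsets of Euclidean spaces. For almost every $\omega\in\Omega$, every $\omega'\in\Omega'$ with $g'(\omega')=g(\omega)$ satisfies
\[\im\dd g(\omega)\subset\im\dd g'(\omega').\]
\end{lemma}
\begin{proof}
The set $\{(\omega,\omega'):g(\omega)=g'(\omega')\}$ is real analytic, so it is a countable union of analytic submanifolds $Z_i$ \cite{bm}. By Sard's theorem, almost every $\omega$ is a regular value of all the projections $Z_i\to\Omega$. Take such an $\omega$, and let $(\omega,\omega')\in Z_i$. Every vector $v$ at $\omega$ lifts to a vector $(v,v')$ tangent to $Z_i$. Differentiating $g=g'$ along $Z_i$ gives $\dd g(\omega)v=\dd g'(\omega')v'$.
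\end{proof}

\subsection{Correctness of the plus-one rule}
\label{sec33}
We prove a more general statement, which allows uneven time points and a second model. Primes denote the objects of the second model. It has the same times and snapshot space, but may have any state dimension.

\begin{theorem}
\label{thm1}
Let $S$ be a finite set of time points and $S^+=S\cup(S+\sigma)$. Consider two linear snapshot models, possibly identical, such that
\[\rho(S)=\rho(S^+)\ge\rho'(S^+).\]
For almost every $\omega$, the following holds for every $\omega'$. If $\y'(t;\omega')=\y(t;\omega)$ for all $t\in S^+$, then
\[\y'(t+k\sigma;\omega')=\y(t+k\sigma;\omega)\qquad\text{for all }t\in S,\ k=0,1,2,\ldots\]
\end{theorem}
\begin{proof}
Take $\omega=(\theta,\z)$ at which $g_S$ and $g_{S^+}$ have their generic ranks, and at which Lemma~\ref{lem1} holds for $g_{S^+}$ and $g'_{S^+}$. Define $\mathcal{V}=\im\dd g_{S^+}(\omega)$. Its elements are functions on $S^+$. Restriction to $S$ maps $\mathcal{V}$ onto $\im\dd g_S(\omega)$, which has the same dimension. Therefore,
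\begin{equation}
\text{an element of $\mathcal{V}$ that vanishes on $S$ vanishes on $S^+$.}
\label{inj}
\end{equation}

Let $\omega'=(\theta',\z')$ give the same data on $S^+$. By Lemma~\ref{lem1}, $\mathcal{V}$ is contained in $\im\dd g'_{S^+}(\omega')$. The latter has dimension at most $\rho'(S^+)\le\dim\mathcal{V}$, so the two spaces are equal.

Both models are linear in the initial state. Differentiating in that variable shows that $\mathcal{V}$ contains the restrictions to $S^+$ of $\y(\cdot\,;\theta,\w)$ and $\y'(\cdot\,;\theta',\w')$, for \emph{all} states $\w$ and $\w'$. Define
\[\mathcal{N}=\{(\w,\w'):\ \y(t;\theta,\w)=\y'(t;\theta',\w')\text{ for all }t\in S\}.\]
For $(\w,\w')\in\mathcal{N}$, the difference of the two outputs belongs to $\mathcal{V}$ and vanishes on $S$. By Eq.~\ref{inj}, it also vanishes on $S+\sigma$. This means that
\[\bigl(\w\Phi_\theta(\sigma),\ \w'\Phi'_{\theta'}(\sigma)\bigr)\in\mathcal{N}.\]
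Since $(\z,\z')\in\mathcal{N}$, induction gives $(\z\Phi_\theta(k\sigma),\z'\Phi'_{\theta'}(k\sigma))\in\mathcal{N}$ for all $k$.
\end{proof}

\begin{corollary}
\label{cor1}
In any linear snapshot model, for almost every $\omega$, the first $T_0+1$ evenly spaced snapshots have the same set of solutions as the infinite time course. For $1\le T<T_0$, the first $T$ snapshots do not determine the next one, for almost every $\omega$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm1} to two identical models with $S=\{0,\sigma,\ldots,(T_0-1)\sigma\}$. For $T<T_0$, we have $\rho_T<\rho_{T+1}$, and (R) applies.
\end{proof}

Thus the least sufficient number of time points is $T_0$ or $T_0+1$. Both values occur. For the scalar model $y(k)=z\theta^k$, the $T_0=2$ time points suffice. For $K_{k+1}=B^\T K_kB$ with $n\ge2$, three matrices generically leave $2^n$ solutions \cite{qwendy}, so $T_0=3$. Generically the $K_k$ span all symmetric matrices: take $K_0$ without zero entries, and diagonal $B$ with distinct products $B_{aa}B_{bb}$, $a\le b$. Hence the infinite time course determines $\pm B$, and exactly $T_0+1=4$ matrices are needed.

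Linearity is essential. Let the state $(u_1,\ldots,u_d)$ shift cyclically at each step, with readout $(u_1,u_2^2,\ldots,u_d^2)$. The Jacobian has full rank from the first time point. However, each time point reveals only one sign, so $d$ time points are needed.

The second model in Theorem~\ref{thm1} handles unknown structure. Suppose that the true sparsity pattern gives a Jacobian of full column rank on $S$. Then the theorem applies to every pattern with no more edges, and hence to all these finitely many patterns at once.

\section{Performance on gene expression models}
\label{sec4}
\subsection{Hidden proteins and unlabeled cell types}
Each cell has one of $\kappa$ fixed types, which is not recorded. Each gene has $\ell$ molecular stages. The last stage regulates the first, and only stage $o$ is measured, where $1\le o\le\ell$. For example, $(\ell,o)=(2,1)$ describes measured mRNAs and hidden proteins.

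In a cell of a given type, let $U^i(t)\in\R^n$ be the deviation of stage $i$ from its steady level. The dynamics and the measured levels $X$ are
\begin{equation}
\begin{split}
\dd U^1&=(U^\ell A-U^1\Gamma_1)\,\dd t+\dd\xi^1,\\
\dd U^i&=(U^{i-1}-U^i\Gamma_i)\,\dd t+\dd\xi^i\qquad(2\le i\le\ell),\\
X&=\mu+U^o+\eta .
\end{split}
\label{sde}
\end{equation}
Here $A$ is an arbitrary $n\times n$ matrix, and $\Gamma_i=\operatorname{diag}(\gamma_{1i},\ldots,\gamma_{ni})$ contains degradation rates. The units of the hidden stages are chosen to make the transfer rates $1$. The noise $\xi$ is a Brownian motion in $\R^{\ell n}$ with covariance $Q$, and $\eta$ is a centered measurement error with covariance $R$. They are independent of each other and of $U(0)$.

Type $\tau$ has its own $A,\Gamma_i,\mu,Q$, its own initial distribution, and a proportion $\pi_\tau$. All of these are unknown. We omit the index $\tau$ when possible. Set $\nu=1$ if $Q$ and $R$ are arbitrary, and $\nu=0$ for the model with $Q=R=0$.

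Write the drift of $U=(U^1,\ldots,U^\ell)$ as $UF$, and write $U^o=UH$. For each type, define $m=\pi\,\mathbb{E}U$ and $M=\pi\,\mathbb{E}U^\T U$. Then
\[\dot\pi=0,\qquad\dot m=mF,\qquad\dot M=F^\T M+MF+\pi Q.\]
The mean and the raw second moment of $X$ over the whole population are
\begin{align*}
\x&=\sum_\tau(\pi\mu+mH),\\
Y&=\sum_\tau\bigl[\pi(\mu^\T\mu+R)+\mu\odot(mH)+H^\T MH\bigr],
\end{align*}
where $a\odot b=a^\T b+b^\T a$. Knowing $\x,Y$ is equivalent to knowing the mean and the covariance. This is a linear snapshot model with state $(\pi,m,M)_\tau$ and snapshot $(\sum_\tau\pi,\x,Y)$.

Call a parameter \emph{admissible} if all eigenvalues of each $F$ have imaginary parts in $(-\pi/\sigma,\pi/\sigma)$, where $\pi$ is here the circle constant. This is the usual condition against aliasing.

\begin{theorem}
\label{thm2}
Let $n\ge\max(10,\kappa,\ell)$, and define
\[T_*=\kappa(\ell^2+2)+\nu.\]

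\noindent(1) Let $S$ be any set of $T_*$ time points. For almost all admissible parameters and initial moments, the means and covariances at $S\cup(S+\sigma)$ determine the GRNs among admissible parameters, up to relabeling the types. All entries of each $A$ are determined if $o<\ell$, and all off-diagonal entries if $o=\ell$. In particular, $T_*+1$ evenly spaced time points suffice.

\noindent(2) Let $n\ge4T_*$, and take any fewer than $T_*$ time points. Almost every choice of parameters and initial moments lies on a curve along which these data are constant and the off-diagonal part of some GRN is not.
\end{theorem}

See Table~\ref{tab} for the standard cases.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Stages (only mRNA is measured) & $(\ell,o)$ & Not enough & Enough\\
\midrule
mRNA & $(1,1)$ & $3\kappa$ & $3\kappa+2$\\
mRNA, protein & $(2,1)$ & $6\kappa$ & $6\kappa+2$\\
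Promoter activity, mRNA, protein & $(3,2)$ & $11\kappa$ & $11\kappa+2$\\
\bottomrule
\end{tabular}
\caption{Numbers of time points for $\kappa$ cell types, unknown noise, and large $n$. Without noise, subtract one from each number.}
\label{tab}
\end{table}

We first express the data through eigenvectors. Define
\[r_a(s)=\prod_{i\le o}(s+\gamma_{ai}),\qquad q_a(s)=\prod_{i>o}(s+\gamma_{ai}),\qquad p_a=r_aq_a,\]
and let $r,q,p$ be the corresponding diagonal matrices. Let $\alpha_a=A_{aa}$ and $f_a=p_a-\alpha_a$. Denote the off-diagonal part of $A$ by $A^\circ$.

For a left eigenvector of $F$ with eigenvalue $\lambda_u$, let $h_u$ be its block $o$ and $w_u$ its block $\ell$. Eq.~\ref{sde} gives
\begin{equation}
h_u=w_uq(\lambda_u),\qquad h_ur(\lambda_u)=w_uA.
\label{eig}
\end{equation}
If each $F$ has simple eigenvalues and no sum $\lambda_u+\lambda_v$ is zero, then
\begin{equation}
\begin{split}
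\x(t)&=\sum_\tau\Bigl[\pi\mu+\sum_u\zeta_ue^{\lambda_ut}h_u\Bigr],\\
Y(t)&=\nu\tilde R+\sum_\tau\Bigl[\pi\mu^\T\mu+\sum_u\zeta_ue^{\lambda_ut}\mu\odot h_u+\sum_{u,v}Z_{uv}e^{(\lambda_u+\lambda_v)t}h_u^\T h_v\Bigr].
\end{split}
\label{modal}
\end{equation}
Here $\zeta$ and the symmetric matrix $Z$ are the eigenvector coordinates of $m(0)$ and $M(0)-M_\infty$, where $M_\infty$ is the constant solution for $M$. Also $\tilde R=\sum_\tau(\pi R+H^\T M_\infty H)$.

We use the following \emph{reference parameter}. Take $A^\circ=0$, take all $\gamma_{ai}$ of all types positive and linearly independent over $\mathbb{Q}$, and take all $\alpha_a$ equal to a small $\alpha\ne0$. The eigenvalues of $F$ are the roots $\lambda_{bi}$ of the polynomials $f_b$. They are real, and $\lambda_{bi}\to-\gamma_{bi}$ as $\alpha\to0$. We index them by $u=(b,i)$ and write $b(u)=b$.

For small $\alpha$, the numbers
\begin{equation}
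0,\qquad\lambda_u,\qquad\lambda_u+\lambda_v\quad(u\le v\text{ of the same type})
\label{exps}
\end{equation}
are pairwise distinct, even across types. Also $q_c(\lambda_u)\ne0$ for every gene $c$. For $c\ne b(u)$ this follows by continuity, and for $c=b(u)$ from $p_c(\lambda_u)=\alpha$. Thus we can normalize $(h_u)_{b(u)}=1$ nearby. At the reference parameter, $h_u$ is the unit vector $\mathbf{e}_{b(u)}$.

\begin{lemma}
\label{lem2}
Let $n\ge\max(2,\kappa)$ and $|S|=T_*$. The generic rank of $g_S$ does not increase when we append further snapshots, or the entries of the GRNs listed in Theorem~\ref{thm2}(1).
\end{lemma}
\begin{proof}
Near the reference parameter, Eqs.~\ref{eig} and~\ref{modal} express all these quantities through the following reduced variables: for each type, the roots $\lambda_u$ of the $f_b$, together with $A^\circ,\mu,\pi,\zeta,Z$; the $\alpha_a$ if $o<\ell$; and $\tilde R$ if $\nu=1$. The map to the reduced variables is a submersion when $\sum_\tau\pi\ne0$, because $f_a$ and $p_a$ have simple roots. The generic rank is attained on every open set. So it suffices to find one point where $(\x(t),Y(t))_{t\in S}$ has an injective differential in the reduced variables.

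\textbf{Step} (1): We calculate a limit of the Jacobian. By Eq.~\ref{eig}, $w_u(\operatorname{diag}(f_a)-A^\circ)=0$ at the corresponding eigenvalue. Hence the eigenvalues are $\lambda_u+O(\|A^\circ\|^2)$. For $b=b(u)$ and $c\ne b$, we have
\[(h_u)_c=\beta_{uc}A_{bc}+O(\|A^\circ\|^2),\qquad\beta_{uc}=\frac{q_c(\lambda_u)}{q_b(\lambda_u)f_c(\lambda_u)}\ne0,\]
with analytic remainders. Since $p_a=f_a+\alpha_a$, differentiation with $f_a$ fixed gives
\[\chi_a(s):=\frac{\partial\log q_a(s)}{\partial\alpha_a}=\sum_{i>o}\frac{1}{(\partial_sp_a)(-\gamma_{ai})\,(s+\gamma_{ai})}.\]

Read gene indices modulo $n$. Set $A_{c+1,c}=\varepsilon$ for all $c$, and set the other off-diagonal entries to $0$. Take $\mu_\tau=\varepsilon\mathbf{e}_\tau$, $\pi_\tau=1/\kappa$ and $\zeta_u=1$. Take $Z_{uv}=1$ if $u=v=(b,1)$ for some $b$, and $Z_{uv}=0$ otherwise.

Divide the Jacobian columns of the $\pi_\tau$ and $\alpha_a$ by $\varepsilon$, and let $\varepsilon\to0$. The Jacobian converges to the linear map
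\begin{align*}
\delta\x(t)={}&\sum_\tau\Bigl[\delta\pi_\tau\mathbf{e}_\tau+\pi\,\delta\mu+\sum_ue^{\lambda_ut}\bigl((\delta\zeta_u+t\,\delta\lambda_u)\mathbf{e}_{b(u)}+\delta h_u\bigr)\Bigr],\\
\delta Y(t)={}&\nu\,\delta\tilde R+\sum_\tau\Bigl[\sum_ue^{\lambda_ut}\delta\mu\odot\mathbf{e}_{b(u)}+\sum_{u,v}\delta Z_{uv}e^{(\lambda_u+\lambda_v)t}\mathbf{e}_{b(u)}^\T\mathbf{e}_{b(v)}\\
&\qquad\qquad+\sum_be^{2\lambda_{b1}t}\bigl(2t\,\delta\lambda_{b1}\mathbf{e}_b^\T\mathbf{e}_b+\delta h_{b1}\odot\mathbf{e}_b\bigr)\Bigr].
\end{align*}
Here $(\delta h_u)_b=0$ for $b=b(u)$, and for $c\ne b$,
\begin{equation}
(\delta h_u)_c=\beta_{uc}\Bigl[\delta A_{bc}+1_{\{b=c+1\}}\bigl(\chi_c(\lambda_u)\delta\alpha_c-\chi_b(\lambda_u)\delta\alpha_b\bigr)\Bigr].
\label{dh}
\end{equation}
The $\delta\alpha$ terms are absent if $o=\ell$. If this limit is injective, then so is the Jacobian for small $\varepsilon\ne0$.

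\textbf{Step} (2): Suppose that $\delta\x$ and $\delta Y$ vanish on $S$. We use a classical consequence of Rolle's theorem \cite[Part V, Problem 75]{ps}: a nonzero function $\sum_jP_j(t)e^{c_jt}$, with distinct real $c_j$ and real polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. Call this sum the number of terms. If an entry has at most $T_*$ terms, all of its coefficients must vanish. Recall that the numbers in Eq.~\ref{exps} are distinct.

A diagonal entry $\delta Y_{aa}$ has at most
\[\nu+\kappa\bigl[\ell+\ell(\ell+1)/2+1\bigr]=T_*-\kappa(\ell-1)(\ell-2)/2\le T_*\]
terms. Hence $\delta\mu=0$, $\nu\,\delta\tilde R_{aa}=0$, and $\delta Z_{uv}=0$ whenever $b(u)=b(v)$.

Since $\delta\mu=0$, an off-diagonal entry $\delta Y_{ac}$ has only the exponents $\lambda_{ai}+\lambda_{cj}$, $2\lambda_{a1}$ and $2\lambda_{c1}$ of each type, and a constant if $\nu=1$. These are $T_*$ terms. Hence $\nu\,\delta\tilde R=0$, $\delta Z=0$, and $\delta h_{b1}=0$ for all $b$. By Eq.~\ref{dh}, $\delta A_{bc}=0$ for $b\ne c,c+1$. Thus $(\delta h_{bi})_c$ can be nonzero only if $b=c+1$ and $i\ge2$.

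Now $\delta\x_c$ has at most $1+\kappa(2\ell+\ell-1)$ terms. This is at most $T_*$, since $\ell^2-3\ell+3\ge1$. Hence $\delta\pi$, $\delta\zeta$, $\delta\lambda$ and all $\delta h_u$ vanish. If $o=\ell$, Eq.~\ref{dh} gives $\delta A^\circ=0$, and the proof is complete.

\textbf{Step} (3): Let $o<\ell$ and $b=c+1$. Compare Eq.~\ref{dh} for $u=(b,\ell)$ and $u=(b,1)$:
\[\bigl[\chi_b(\lambda_{b\ell})-\chi_b(\lambda_{b1})\bigr]\delta\alpha_b=\bigl[\chi_c(\lambda_{b\ell})-\chi_c(\lambda_{b1})\bigr]\delta\alpha_c.\]
As $\alpha\to0$, the root $\lambda_{b\ell}$ tends to a pole of $\chi_b$, while the other three values stay bounded. So, if $\alpha$ was chosen small enough, $|\delta\alpha_{c+1}|\le|\delta\alpha_c|/2$ for every $c$. Going around the cycle gives $\delta\alpha=0$. Then Eq.~\ref{dh} gives $\delta A^\circ=0$.
\end{proof}

By Theorem~\ref{thm1}, it remains to identify the GRNs from an infinite time course. The next lemma handles one type.

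\begin{lemma}
\label{lem3}
Let $n\ge\max(10,\ell)$. For almost every $(\Gamma_1,\ldots,\Gamma_\ell,A)$, the eigenvalues $\lambda_u$ are simple, all $h_u$ are nonzero, and the following holds. If $(\Gamma_1',\ldots,\Gamma_\ell',A')$ has the same $\lambda_u$ and the same $h_u$ up to nonzero factors, then $A'=A$ if $o<\ell$, and $A'^\circ=A^\circ$ if $o=\ell$.
\end{lemma}
\begin{proof}
At the reference parameter, the eigenvalues are simple and the vectors $(h_u,\lambda_uh_u,\ldots,\lambda_u^{\ell-1}h_u)$ form a basis, by Vandermonde's determinant. For simple eigenvalues, this basis property is equivalent to $\det[H,FH,\ldots,F^{\ell-1}H]\ne0$. So it holds almost everywhere. It implies $h_u\ne0$, and also:

\medskip
\noindent\textbf{(V)} A polynomial matrix $P(s)$ of degree less than $\ell$ with $h_uP(\lambda_u)=0$ for all $u$ is zero.
\medskip

If $o=\ell$, apply (V) to $(p-A)-(p'-A')$ to obtain $A'^\circ=A^\circ$.

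Let $o<\ell$. If $A'y=0$ for a column $y$, then Eq.~\ref{eig} and (V), applied to $r'(s)y$, give $y=0$. Thus $A'$ is invertible, and so is $A$. Define $W=A^{-1}$, $W'=A'^{-1}$ and $G=A'W$.

By Eq.~\ref{eig}, both $rWq-I$ and $(r'W'q'-I)G$ are annihilated by $h_u$ at $s=\lambda_u$. They have degree $\ell$ and leading coefficient $W$. By (V),
\begin{equation}
rWq-I+G=r'W'q'G.
\label{factor}
\end{equation}
It suffices to prove $r'=r$. In that case, row $c$ of the constant matrix $G-I$ is divisible by $r_c$, so $G=I$ and $A'=A$. We may assume that $A$ and $W$ have no zero entries.

\textbf{Case} $o\ge2$. By Eq.~\ref{factor}, $r_cq_b$ is congruent to a constant modulo $r_c'$, for every $b$. Since $n\ge\ell$, the $q_b$ generically span all polynomials of degree at most $\ell-o$. In particular, $r_c\equiv k_0$ and $sr_c\equiv k_1$ for some constants. Then $r_c'$ divides $k_0s-k_1$. Since $\deg r_c'\ge2$, we get $k_0=0$ and $r_c'=r_c$.

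\textbf{Case} $o=1$. Write $r_c'=s-s_c$ and $D=\Gamma_1-\Gamma_1'$, so that $D_c=\gamma_{c1}+s_c$. Let the diagonal matrices $\Delta,\Delta'$ be the coefficients of $s^{\ell-2}$ in $q,q'$. Denote rows of $G,W$ by $G_c,W_c$, and columns of $A$ by $a_j$. Evaluating row $c$ of Eq.~\ref{factor} at $s_c$ gives
\begin{equation}
G_c=\mathbf{e}_c-D_cW_cq(s_c).
\label{grow}
\end{equation}
The coefficient of $s^{\ell-1}$ in Eq.~\ref{factor} gives $DW+W\Delta=WG^{-1}\Delta'G$. Multiply this by $GA$ on the left and by $A$ on the right. With $E_c=G_c(\Delta-\Delta_c'I)$, we obtain
\begin{equation}
E_ca_j+D_j\,G_ca_j=0\qquad\text{for all }c,j.
\label{pencil}
\end{equation}
If some $D_c=0$, then $G_c=\mathbf{e}_c$, and Eq.~\ref{pencil} reads $(\Delta_c-\Delta_c'+D_j)A_{cj}=0$. Then all $D_j$ are equal, so $D=0$ and $r'=r$.

It remains to exclude $D_1D_2\ne0$. We use a dimension count twice:

\medskip
\noindent\textbf{(C)} Consider a semialgebraic family of nonzero polynomials on $\R^N$ with $k$ parameters. For almost every choice of $k+1$ points, no member vanishes at all of them.
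\medskip

\noindent Indeed, the set of parameters together with $k+1$ zeros has dimension at most $k+(k+1)(N-1)<(k+1)N$.

First, for almost every true parameter, the six vectors $W_c,G_c,E_c$ $(c=1,2)$ are linearly independent for all $s_1,s_2,\Delta_1',\Delta_2'$ with $D_1D_2\ne0$. By Eq.~\ref{grow}, a dependence would give a unit vector $(k_{cj})\in\R^6$ such that
\[\sum_{c=1}^2W_{cb}\bigl[k_{c0}+(k_{c1}+k_{c2}\Delta_b)q_b(s_c)\bigr]=0\qquad(b=3,\ldots,n).\]
The left side is a polynomial in $W_{1b},W_{2b}$ and the nonleading coefficients of $q_b$. It is nonzero, because $1$, $q_b(s_c)$ and $\Delta_bq_b(s_c)$ have degrees $0,1,2$ in these coefficients. This family has $5+2=7$ parameters, and there are $n-2\ge8$ points. So (C) applies.

It follows that the quadratic form
\[y\mapsto(E_1y)(G_2y)-(E_2y)(G_1y)\]
is nonzero on the space $V$ of columns $y$ with $W_1y=W_2y=0$. By Eq.~\ref{pencil}, it vanishes at $a_3,\ldots,a_n\in V$. For fixed $W_1,W_2$ and degradation rates, it depends only on the four parameters $s_1,s_2,\Delta_1',\Delta_2'$. By (C), this is impossible for almost every basis $a_3,\ldots,a_n$ of $V$.

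Finally, $A\mapsto(W_1,W_2,a_3,\ldots,a_n)$ is a submersion onto the manifold of such tuples, being an orbit map for a transitive action of $GL_n$. Hence the exceptional matrices $A$ form a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(1) Exclude a null set so that Theorem~\ref{thm1} and Lemma~\ref{lem3} apply, using Lemma~\ref{lem2} for the rank condition. We may also assume that the numbers $e^{\sigma c}$, for $c$ in Eq.~\ref{exps}, are pairwise distinct. Indeed, their discriminant is analytic and is nonzero at the reference parameter. Finally, we may assume that the $\mu_\tau$ are distinct and that all $\zeta_u,Z_{uv}$ are nonzero.

Take a second admissible system with the same data, and fix $t_0\in S$. By Theorem~\ref{thm1}, the sequences $\x(t_0+k\sigma)$ and $Y(t_0+k\sigma)$ of the two systems agree for all $k\ge0$. Each is a combination of sequences $k^j\omega^k$ with nonzero bases $\omega$, and such an expansion is unique.

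The true mean contains $\kappa\ell n$ distinct bases $e^{\sigma\lambda_u}\ne1$ with nonzero coefficients. The second system has only $\kappa\ell n$ drift eigenvalues. Hence they are simple and give exactly these bases. Admissibility gives $\lambda_u'=\lambda_u$ after ordering, and then $\zeta_u'h_u'=\zeta_uh_u$.

A product $a\odot b$ vanishes only if $a=0$ or $b=0$. Thus the true $Y$ contains $\kappa\ell n(\ell n+1)/2$ further bases $e^{\sigma(\lambda_u+\lambda_v)}$. These use up all the eigenvalue sums of the second system, so none of its sums gives a base $e^{\sigma\lambda_u}$. Comparing the coefficients of that base in $Y$ gives
\[(\mu_\tau-\mu'_{\tau'})\odot h_u=0,\]
where $\tau$ and $\tau'$ are the types of $u$ in the two systems. Hence $\mu_\tau=\mu'_{\tau'}$.

Since the $\mu_\tau$ are distinct, the $\ell n$ eigenvalues of type $\tau'$ all belong to one true type, and they exhaust it. After relabeling, Lemma~\ref{lem3} applies to each type.

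(2) Adding time points if necessary, assume $|S|=T_*-1$. The total mass is constant in time, so
\[\rho(S)\le(T_*-1)\,n(n+3)/2+1.\]
At the reference parameter, fix genes $a\ne c$. The variables $Z_{(a,i),(c,j)}$ of all types, and $\tilde R_{ac}$ if $\nu=1$, affect only $Y_{ac}=Y_{ca}$. They multiply $\kappa\ell^2+\nu\le|S|$ distinct real exponentials, so their Jacobian columns are independent. These variations leave every $A^\circ$ fixed. Therefore, the generic rank of $(g_S,(A^\circ_\tau)_\tau)$ is at least
\[(\kappa\ell^2+\nu)\,n(n-1)/2+\kappa n(n-1)=T_*\,n(n-1)/2.\]
This exceeds the bound on $\rho(S)$ by $n(n+3-4T_*)/2-1>0$. Now apply (R).
\end{proof}

\subsection{Nonlinear networks of on-off genes}
Let each gene be on or off, so that a cell has a state $x\in\{0,1\}^n$. Gene $a$ switches at a positive rate that is an arbitrary function of the whole state $x$. These $n2^n$ rates define the generator $L$ of a Markov chain. They contain the GRN and all of its regulatory logic. A snapshot is the distribution $\z e^{tL}$.

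\begin{theorem}
\label{thm3}
Let $n\ge2$ and $\sigma>0$. For almost every $(L,\z)$, the $n+3$ snapshots at $0,\sigma,\ldots,(n+2)\sigma$ determine $L$. For any $n+1$ time points and almost every $(L,\z)$, the snapshots do not determine $L$.
\end{theorem}
\begin{proof}
Allow all real rates, so that $L$ ranges over a vector space $\mathcal{G}$ of dimension $n2^n$.

\textbf{Step} (1): We calculate the rank. Let $N(x)$ consist of $x$ and its $n$ neighbors. For almost every $(L,\z)$ and every $x$, the restrictions of $\z,\z L,\ldots,\z L^n$ to $N(x)$ are independent. It suffices to give one example for each $x$. Let the neighbors of $x$ jump at distinct positive rates to states at distance $2$ from $x$, let all other rates be $0$, and let $\z$ have no zero entry. The restrictions then form a Vandermonde matrix with rescaled columns.

At such a point, $(L,\z)\mapsto(\z L^k)_{0\le k\le n+1}$ has an injective differential. Indeed, a kernel vector satisfies $\delta\z=0$ and $\z L^k\delta L=0$ for $k\le n$. Column $x$ of $\delta L$ is supported on $N(x)$, so it vanishes.

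As $\varepsilon\to0$, this map is the local $C^1$ limit of
\[(L,\z)\mapsto\Bigl(\z\bigl[(e^{\varepsilon\sigma L}-I)/(\varepsilon\sigma)\bigr]^k\Bigr)_{0\le k\le n+1},\]
which is a linear function of the first $n+2$ snapshots of $(\varepsilon L,\z)$. Hence $\rho_{n+2}$ equals the number of unknowns, and $\rho_{n+2}=\rho_{n+3}$. By Theorem~\ref{thm1}, any second solution $L'$ satisfies
\begin{equation}
\z e^{k\sigma L'}=\z e^{k\sigma L}\qquad\text{for all }k\ge0.
\label{allk}
\end{equation}

\textbf{Step} (2): For almost every $L$, the matrix $e^{\sigma L}$ has simple eigenvalues, and the only elements of $\mathcal{G}$ that commute with $L$ are its multiples. These are a discriminant condition and a maximal rank condition, so one example suffices.

Order the states along a Hamiltonian path of the cube. Let state $i$ jump to $i+1$ at rate $c_i$, with distinct $c_i>0$ for $i<2^n$ and $c_{2^n}=0$. Set all other rates to $0$. The eigenvalues $-c_i$ are distinct, so every commuting matrix is a polynomial $\varphi(L)$.

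The $(i,i+2)$ entry of $\varphi(L)$ is $c_ic_{i+1}$ times the second divided difference of $\varphi$ at $-c_i,-c_{i+1},-c_{i+2}$. States $i$ and $i+2$ are not neighbors, so this entry vanishes when $\varphi(L)\in\mathcal{G}$. Then $\varphi$ is affine on the spectrum. Zero row sums force $\varphi(L)$ to be a multiple of $L$.

\textbf{Step} (3): For such an $L$ and almost every $\z$, the vectors $\z e^{k\sigma L}$ span the whole space. Eq.~\ref{allk} gives $e^{\sigma L'}=e^{\sigma L}$. This matrix has simple eigenvalues and commutes with $L$ and $L'$, so $L$ and $L'$ commute. Hence $L'=cL$. Taking determinants gives $\operatorname{tr}L'=\operatorname{tr}L\ne0$, so $c=1$.

For the lower bound, all snapshots have the same total mass. Thus $n+1$ of them have rank at most $(n+1)(2^n-1)+1$, which is less than the number $(n+1)2^n$ of unknowns. By (R), the data are constant along a curve through almost every point. Since $L$ and one snapshot determine $\z$, the generator $L$ varies on this curve.
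\end{proof}

\subsection{Data with sampling error}
The uniqueness in the two applications is stable under errors in the data.

\begin{corollary}
\label{cor2}
In Theorem~\ref{thm2}(1) or the first part of Theorem~\ref{thm3}, let $\psi$ denote the identified network entries or rates. For almost every true $\omega$ and every compact set $\mathcal{K}$ of allowed parameters and initial states containing $\omega$, there is a constant $C$ with the following property. If the data have Euclidean error $\varepsilon$, every least-squares fit over $\mathcal{K}$ has error at most $C\varepsilon$ in $\psi$, up to relabeling the types.
\end{corollary}
\begin{proof}
Let $g$ be the data map, with generic rank $\rho$. The map $(g,\psi)$ also has generic rank $\rho$, by Lemma~\ref{lem2} or by Step (1) above. By Lemma~\ref{lem1}, $\dd g$ has rank $\rho$ at every $\omega'$ with $g(\omega')=g(\omega)$. Near such a point, both maps have constant rank $\rho$, so $\psi$ is a smooth function of $g$. Hence
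\[\|\psi(\hat\omega)-\psi(\omega')\|\le C\|g(\hat\omega)-g(\omega)\|\]
for $\hat\omega$ near $\omega'$. If $\omega'\in\mathcal{K}$, then $\psi(\omega')$ is the true value up to relabeling.

Finitely many such neighborhoods cover the solutions in $\mathcal{K}$. On the rest of $\mathcal{K}$, the quantity $\|g-g(\omega)\|$ has a positive lower bound and $\psi$ is bounded. So the estimate holds on all of $\mathcal{K}$, with a larger $C$. Finally, a least-squares fit satisfies $\|g(\hat\omega)-g(\omega)\|\le2\varepsilon$.
\end{proof}

With $N$ independent cells per time point and finite fourth moments, the error is therefore of order $N^{-1/2}$ in probability.

\section{Conclusion}
\label{sec5}
The passage from three covariance matrices to four in QWENDY is one instance of a law for all linear snapshot models. After the Jacobian rank stops growing, one further time point is generically as informative as infinitely many.

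The rule splits a global uniqueness problem into two easier ones. The first is a rank calculation, which can be made at a single convenient point. The second is identification from an infinite time course, where spectral methods are available.

In this way, hidden proteins and unlabeled cell types are seen to cost a number of time points that is independent of the number of genes. A hidden protein stage also makes autoregulation identifiable. When $\ell=1$, the data depend on $A_{aa}$ only through $A_{aa}-\gamma_{a1}$, as noted in \cite{qwendy}. When $o<\ell$, Theorem~\ref{thm2} determines $A_{aa}$ itself.

\section{Discussion: scope and remaining questions}
\label{sec6}
All results are generic. Special initial states are excluded, and this is necessary, since a stationary population gives the same snapshot at every time. Theorem~\ref{thm2} concerns unrestricted GRNs. A prescribed sparsity pattern defines a different model, to which Theorem~\ref{thm1} applies with its own value of $T_0$.

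The gap of one time point in Corollary~\ref{cor1} cannot be closed in general. For the two applications, we have not decided whether $T_*$ and $n+2$ time points already suffice.

Finally, Corollary~\ref{cor2} concerns a global minimizer of a non-convex objective, and its constant may grow with $n$. We do not provide an efficient solver comparable to the matrix decompositions of QWENDY. Finding one for hidden proteins, with good dependence on the number of cells, remains open.

\end{document}
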